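# Deciding Nested Bounds on Fixed Points of Accumulated Non-Negative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the logic of bounds of Hansen, Larsen, Mardare and Pedersen with fixed-point terms that accumulate the weights of a weighted transition system (WTS). Minima and maxima, as well as least and greatest fixed points, may alternate freely, so a term denotes the value of a two-player parity game with costs. Formulae state that a closed term is at least $r$, at most $r$, or infinite, and they may be nested inside further terms. We prove that satisfiability over WTSs with non-negative real weights is EXPTIME-complete, although the logic can force infinite branching and unattained values. We show that the tightest bounds which a formula imposes on a closed term are computable. Finally, we show that satisfiability is undecidable if weights may be negative, or if fixed-point variables may occur free under a bound.

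## 1. Introduction

A weighted transition system (WTS) records how much time, energy or money each transition consumes. Since these amounts are seldom known exactly, Hansen, Larsen, Mardare and Pedersen [HLMP18] proposed to specify only bounds on them. Their modalities $L_r$ and $M_r$ bound the infimum and the supremum of the weights of single transitions. Most requirements, however, concern whole executions: a robot must get back to its charger within a budget, whatever its surroundings do. The closing section of [HLMP18] therefore asks for an extension with fixed points, in which weights are either accumulated, possibly with negative values, or combined by maximum or minimum.

In this paper we apply the bounds to *terms* of a μ-calculus whose values are accumulated costs. Terms describe shortest and longest paths, and more generally the least cost at which one player can enforce a parity objective against another. A further modality $L_\infty$ says that a cost is infinite. Terms and formulae may be nested in each other, provided that each bound is applied to a closed term.

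Our main contribution is that satisfiability for this logic is EXPTIME-complete over arbitrary WTSs with non-negative real weights, with constants in binary (Theorem 5.5). This is the complexity of the unweighted μ-calculus. We deduce that the best lower and upper bounds which a specification entails for a term are computable. The decision procedure also covers the maximum and minimum semantics, and weights in $\mathbb N$.

The main difficulty is that optimal strategies need not exist. A single bound asks for a different strategy for every margin $\varepsilon>0$, and new bounds may be imposed at every state. We remove these margins by rounding the values at each state to values at its parent, so that every threshold changes only finitely often along a path. A finite game then decides whether the costs can be stretched to make exactly the required terms infinite.

Our second contribution is that neither restriction can be dropped. Satisfiability is undecidable if a fixed-point recursion may pass through a bound (Theorem 5.9), and also if weights may be negative (Theorem 5.10).

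### Related Work

Fischer, Grädel and Kaiser [FGK08] give model-checking games for a real-valued μ-calculus in which box and diamond apply a weight in opposite directions. Satisfiability has been studied for an alternation-free, two-valued weighted μ-calculus [LMX15], and for μ-calculi whose arithmetic is confined to one step [HS22]. Manoorkar and Poiger [MP26] decide propositional dynamic logic with accumulated costs in $\mathbb N$ in doubly exponential time. They leave EXPTIME-completeness as their main open problem, and Corollary 5.8 settles it.

Accumulated real weights behave like time. Satisfiability of TCTL is undecidable [ACD93], while its finite satisfiability without equality constraints is decidable [LN00]. One-sided constraints also give decidability for a multi-clock linear-time logic [KMMP23]. These logics constrain individual paths, whereas ours constrains values of games. Our use of integer parts and ordered fractional parts comes from the region construction [AD94], and our guessed values resemble prophecy clocks [AFH99]. Theorem 5.9 is related to the undecidability of alternating timed automata without punctual constraints [PW12]. One of its formulae adapts the chain condition of constraint LTL [DD07].

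The modality $L_\infty$ belongs to the study of boundedness on infinite trees [CL08, Boj14]. Our milestones are inspired by the alternating-colour technique [KPV09], and the use of finite-memory strategies to obtain bounds follows [Boj15]. We know of no earlier decision procedure for nested exact bounds on the values of games with accumulated real weights.

## 2. Model

We take the models and their equivalence from [HLMP18]. Let $\mathcal{AP}$ be a countable set of atomic propositions.

**Definition 2.1.** A *WTS* is a triple $\mathcal M=(S,\to,\ell)$ with $S\neq\emptyset$, ${\to}\subseteq S\times\mathbb R_{\ge0}\times S$ and $\ell:S\to2^{\mathcal{AP}}$.

Branching is unrestricted, and an infinite path may have finite total weight.

**Definition 2.2.** A *generalized weighted bisimulation* is an equivalence on $S$ such that related states have the same label and, for every class $U$, their sets of weights of transitions into $U$ are both empty or have the same infimum and supremum.

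Besides the game semantics of the modal μ-calculus [EJ91], we use two standard results. Trees are rooted, unordered and countable. Depending on its state and the current letter, an *alternating parity automaton* takes a conjunction or disjunction of states at the same node, or sends a state to some child or to all children.

A *nondeterministic automaton* over $\Sigma$ has states $\Xi$, an initial state, priorities, and transitions $\Delta\subseteq\Xi\times\Sigma\times2^\Xi$. An *accepting run* labels a tree with states, starting from the initial one. At every node, the state, the letter and the set of states of the children must form a transition, and every infinite branch must satisfy the parity condition.

**Fact 2.3** ([JW95, MS95]). *From an alternating parity automaton with $n$ states one can compute, in time $|\Sigma|^{O(1)}2^{n^{O(1)}}$, a nondeterministic automaton with $n^{O(1)}$ priorities, such that the former accepts a tree iff the latter has an accepting run on a bisimilar tree.*

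**Fact 2.4** ([EJ99, Zie98]). *A Rabin game with $n$ vertices and $d$ pairs can be solved in time $(nd)^{O(d)}$. Either the player with the Rabin objective wins with a positional strategy, or her opponent wins with a finite-memory strategy.*

## 3. Logic

**Definition 3.1.** The formulae and terms of $\mathcal L_\mu$ are given by

$$
\begin{aligned}
\varphi,\psi&::=p\mid X\mid\neg\varphi\mid\varphi\wedge\psi\mid\Diamond_I\varphi\mid\mu X.\varphi\mid L_rf\mid L_\infty f\mid M_rf\mid f\preceq_{r,r'}g,\\
f,g&::=\mathbf 0\mid\varphi?\mid x\mid\min(f,g)\mid\max(f,g)\mid\mathsf{inf}_\varphi f\mid\mathsf{sup}_\varphi f\mid\mu x.f\mid\nu x.f,
\end{aligned}
$$

where $r,r'\in\mathbb Q_{\ge0}$ and $I$ is $[0,\infty)$, $[0,r)$ or $(r,\infty)$. In $\mu X.\varphi$, the variable $X$ occurs under an even number of negations. The last four kinds of formulae are *bounds*. Their arguments must be *closed*, that is, without free variables of either kind.

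We write $\Diamond$ for $\Diamond_{[0,\infty)}$ and use $\top,\vee,\to,\Box,\nu X$ as usual. Each variable is bound by a single subformula or subterm. The *size* of a formula is the number of its distinct subformulae and subterms plus the binary length of its constants.

**Definition 3.2.** Formulae denote sets of states, and terms denote functions $S\to[0,\infty]$. The term $\mathbf 0$ is constantly $0$. The test $\varphi?$ is $0$ where $\varphi$ holds and $\infty$ elsewhere. Minima, maxima, least fixed points $\mu x$ and greatest fixed points $\nu x$ refer to the pointwise order. With $\inf\emptyset=\infty$ and $\sup\emptyset=0$,

$$
\begin{aligned}
(\mathsf{inf}_\varphi f)(s)&=\inf\{w+f(t)\mid s\xrightarrow{w}t,\ t\models\varphi\},\\
(\mathsf{sup}_\varphi f)(s)&=\sup\{w+f(t)\mid s\xrightarrow{w}t,\ t\models\varphi\}.
\end{aligned}
$$

The non-standard clauses for formulae are

$$
\begin{array}{lcl}
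s\models\Diamond_I\varphi&\text{iff}&s\xrightarrow{w}t\text{ for some }w\in I\text{ and }t\models\varphi,\\
s\models L_rf&\text{iff}&f(s)\ge r\quad(\text{also for }r=\infty),\\
s\models M_rf&\text{iff}&f(s)\le r,\\
s\models f\preceq_{r,r'}g&\text{iff}&\min(f(s),r')\le g(s)+r.
\end{array}
$$

The formulae $L_r\varphi$ and $M_r\varphi$ of [HLMP18] become $\Diamond\varphi\wedge L_r\mathsf{inf}_\varphi\mathbf 0$ and $\Diamond\varphi\wedge M_r\mathsf{sup}_\varphi\mathbf 0$.

**Example 3.3.** Consider a deadlock-free system in which a robot chooses the transition at states labelled $\mathtt{robot}$, and its surroundings choose elsewhere. Put

$$\mathrm{step}(f)=\min\bigl(\max(\mathtt{robot}?,\mathsf{inf}_\top f),\ \max((\neg\mathtt{robot})?,\mathsf{sup}_\top f)\bigr).$$

Then $g=\nu x.\min(\mathtt{charging}?,\mathrm{step}(x))$ is the budget needed to force a return to the charger. The formula

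$$\nu X.\bigl(\neg L_\infty g\wedge(\mathtt{cleaning}\to L_5g\wedge M_{15}g)\wedge\Box X\bigr)$$

says that this budget is always finite, and lies between $5$ and $15$ during cleaning.

The finite model property is lost. With $u=\mathsf{inf}_\top\mathbf 0$, the formula $M_1\mathsf{inf}_\top u\wedge\Box\neg M_1u$ holds at a state with zero-weight transitions to states where $u=1+1/n$, for $n\ge1$. It fails at every state with finitely many successors. The logic does, however, respect the equivalence of [HLMP18].

**Theorem 3.4** (Bisimulation invariance). *States related by a generalized weighted bisimulation agree on all closed formulae and terms.*

*Proof.* We show by induction that denotations are constant on classes whenever those of the free variables are. If $f$ and $\varphi$ are constant on classes, then $\mathsf{inf}_\varphi f$, $\mathsf{sup}_\varphi f$ and $\Diamond_I\varphi$ depend only on which classes are reached and on the infimum and supremum of the weights into each. Fixed points are handled by induction on their approximants. The other operators act pointwise. ∎

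We next describe terms by games. Let $Q$ consist of $\mathbf 0$ and the subterms of finitely many closed terms. Let $\lambda(s)$ be a set of formulae regarded as true at $s$. We write $\mathrm{val}(s,q)$ for the value of $q\in Q$ when formulae are read from $\lambda$ and variables stand for the fixed points binding them.

The *cost game* between Min (she) and Max (he) has positions $(s,q)$ and the following moves.

- At $\min(f,g)$ Min chooses $f$ or $g$. At $\max(f,g)$ Max does.
- At $\mathsf{inf}_\varphi f$ Min chooses a transition $s\xrightarrow{w}t$ with $\varphi\in\lambda(t)$, and play moves to $(t,f)$ at cost $w$. At $\mathsf{sup}_\varphi f$ Max does.
- From a fixed point or its variable, play moves to the body.
- At $\mathbf 0$ Min wins. At $\varphi?$ she wins if $\varphi\in\lambda(s)$ and loses otherwise.

A player who has no transition to choose loses. Min wins an infinite play iff the outermost variable visited infinitely often is bound by $\mu$. The *payoff* is the total cost if Min wins, and $\infty$ otherwise.

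**Lemma 3.5.** *Let $b\in\mathbb R$. If $b>\mathrm{val}(s,q)$, then Min can ensure payoff at most $b$ from $(s,q)$. If $b<\mathrm{val}(s,q)$, then Max can ensure payoff greater than $b$.*

*Proof.* The case $b<0$ is trivial. Interpret terms as sets $A\subseteq S\times[0,\infty)$ that are upward closed in the second coordinate. Interpret $\mathbf 0$ as the full set, $\varphi?$ as $\{(s,b)\mid\varphi\in\lambda(s)\}$, $\min$ as union and $\max$ as intersection. Put $(s,b)$ in $\mathsf{inf}_\varphi A$ (in $\mathsf{sup}_\varphi A$) if some (every) transition $s\xrightarrow{w}t$ with $\varphi\in\lambda(t)$ has $(t,b-w)\in A$. Interpret $\mu$ as the greatest and $\nu$ as the least fixed point.

The map sending $A$ to the function $s\mapsto\inf\{b\mid(s,b)\in A\}$ commutes with the two modalities. It takes arbitrary unions to infima and arbitrary intersections to suprema. By induction on terms and approximants, it takes the set denoted by $q$ to $\mathrm{val}(\cdot,q)$.

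The set interpretation is an ordinary μ-calculus interpretation. Its evaluation game from $((s,b),q)$ is the cost game in which Min also loses once the cost exceeds $b$. The lemma therefore follows from the game semantics of the μ-calculus. ∎

We will often use the following consequence.

> $(*)$ Under a strategy of Min ensuring payoff at most $b$, the cost paid plus the value of the current position stays at most $b$. Under a strategy of Max ensuring payoff greater than $b$, it stays at least $b$.

**Lemma 3.6.** *Every satisfiable closed formula holds at the root of a countable tree.*

*Proof.* Take a model. For every state, subterm and rational $b$, fix the strategy given by Lemma 3.5, if any. For every state and closed subformula, fix a strategy for the winner of the usual evaluation game, with bounds treated as atoms.

Choose a countable sub-WTS that contains the given state and is closed under the responses, to finite plays inside it, of the strategies attached to its states. By induction on the nesting of bounds, these strategies show that all values and truth values are preserved. Unravelling preserves them as well. ∎

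## 4. Metatheory

In this section we replace real numbers by discrete data. Fix a closed formula $\rho$. By scaling constants and weights, we may assume that its constants are integers. Let $K\ge1$ be an integer exceeding all of them. Let $Q$ consist of $\mathbf 0$ and all subterms of $\rho$, and put $m=|Q|$ and $[m]=\{1,\dots,m\}$.

### 4.1. Quasimodels

**Definition 4.1.** A *skeleton* is a tree in which each node $s$ carries

- a set $\lambda(s)$ of closed subformulae of $\rho$ and a set $\mathrm{Fin}(s)\subseteq Q$;
- for each $q\in Q$, numbers $n(s,q)\in\{0,\dots,K\}$ and $a(s,q)\in[m]$, where $n(s,\mathbf 0)=0$.

Each non-root node $t$ also carries $k_t\in\mathbb N$ and a lexicographically strictly increasing map $i\mapsto(\alpha_t(i),d_t(i))$ from $[m]$ to $[m]\times\{-m,\dots,m\}$.

A *placement* is a family of strictly increasing maps $e_s:[m]\to(0,1)$ such that, for each child $t$ of $s$, the number $e_t(i)$ compares with $e_s(j)$ as $(\alpha_t(i),d_t(i))$ compares with $(j,0)$.

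Thus each node has $m$ fractional parts, and $\alpha_t$ rounds those of $t$ to those of its parent. Let $N(s)$ be the sum of the numbers $k_t$ on the path from the root to $s$. The *level* of $(s,q)$ is $\mathrm{lv}(s,q)=N(s)+n(s,q)$. Given a placement, and a child $t$ of $s$, put

$$
\begin{aligned}
V(s,q)&=\mathrm{lv}(s,q)+e_s(a(s,q)),&T(s)&=V(s,\mathbf 0),\\
v(s,q)&=V(s,q)-T(s),&w_t&=T(t)-T(s).
\end{aligned}
$$

We intend $w_t$ to be the weight of the transition into $t$, and $v$ to be $\min(K,\mathrm{val})$. The skeleton alone determines how a difference of two values of $V$, at equal or adjacent nodes, compares with any integer. We may therefore make such comparisons without naming a placement.

Two games check that $v$ is as intended. The *upper game* has positions $(s,q,z)$ with $a(s,q)\le z\le m$, and the players move as in the cost game. For a move from $(s,q)$ to $(t,q')$, let $\alpha$ be $\alpha_t$ if it follows a transition and the identity otherwise.

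- If $\mathrm{lv}(t,q')<\mathrm{lv}(s,q)$, then Min wins at once. We call this a *jump*.
- If the levels are equal and $\alpha(a(t,q'))\le z$, play continues from $(t,q',z')$, where $z'=\max\{i\mid\alpha(i)\le z\}$.
- Otherwise Min loses at once.

The *lower game* is the mirror image, with positions satisfying $1\le z\le a(s,q)$. An increase of the level is a jump and wins for Max. If the levels are equal and $\alpha(a(t,q'))\ge z$, play continues with $z'=\min\{i\mid\alpha(i)\ge z\}$. Otherwise Max loses. In addition, Max wins at once at every *expired* position, meaning one with $n(s,q)=0$ and $a(s,\mathbf 0)\ge z$.

In both games, all remaining plays have the same winner as in the cost game.

**Definition 4.2.** A skeleton is a *quasimodel* if the following hold.

- **(Q1)** $w_t\ge0$ and $0\le v(s,q)\le K$ everywhere.
- **(Q2)** Let a move of the cost game lead from $(s,q)$ to $(t,q')$ along a transition. If it is Min's, then $V(t,q')\ge V(s,q)$. If it is Max's and $v(s,q)<K$, then $V(t,q')\le V(s,q)$.
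- **(Q3)** From every $(s,q,a(s,q))$, Max wins the lower game and, if $v(s,q)<K$, Min wins the upper game.
- **(Q4)** The label of the root contains $\rho$. A subformula $L_\infty f$ is in $\lambda(s)$ iff $f\notin\mathrm{Fin}(s)$. Any other bound is in $\lambda(s)$ iff it holds of the numbers $v(s,\cdot)$. Every other closed subformula is in $\lambda(s)$ iff it holds at $s$ for the weights $w_t$, with propositions and bounds read from $\lambda$.

It is *faithful* if each $\mathrm{Fin}(s)$ is the set of $q$ for which $\mathrm{val}(s,q)$ is finite under the integer weights $k_t$.

Along any finite path, the sums of the $w_t$ and of the $k_t$ differ by less than $1$. By Lemma 3.5, faithfulness is therefore equivalent to the same condition for the weights $w_t$ of any placement.

### 4.2. From Models to Quasimodels

**Lemma 4.3** (Rounding lemma). *If $\rho$ is satisfiable, then it has a faithful quasimodel.*

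*Proof.* Take a countable tree model. Let $\lambda$ and $\mathrm{Fin}$ record the true formulae and the finite values, and put $v=\min(K,\mathrm{val})$. Let $T(s)$ be the weight of the path to $s$ plus an offset in $(0,1)$. By countability, we can choose the offset so that no $V(s,q)=T(s)+v(s,q)$ is an integer.

Let $e_s$ list $m$ points of $(0,1)$ that include the fractional parts of all $V(s,q)$. This determines $a$. The integer parts of $T$ and $V$ determine $k$ and $n$.

Choose a sequence $c_0=0,c_1=1,c_2,\dots$ of distinct points that is dense in $[0,1]$ and avoids all $e_s(i)$. The points of $e_s$ divide $[0,1]$ into gaps numbered $0,\dots,m$. Let $\mathrm{cut}_s(j)$ be the *earliest* member of the sequence in gap $j$. For a child $t$ of $s$, define

$$\alpha_t(i)=j\quad\text{iff}\quad\mathrm{cut}_s(j-1)<e_t(i)<\mathrm{cut}_s(j).$$

Among the points rounded to $j$, let $d_t$ number those above $e_s(j)$ upwards by $1,2,\dots$, those below it downwards by $-1,-2,\dots$, and an equal one by $0$. Then $e$ is a placement. Conditions (Q1), (Q2), (Q4) and faithfulness follow directly from the semantics. It remains to prove (Q3).

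*Upper game.* Give $(s,q,z)$ the *deadline* $D=\mathrm{lv}(s,q)+\mathrm{cut}_s(z)$, which exceeds $V(s,q)$. Min maintains the invariant $D<T(s)+K$. It holds initially, because $V(s,q)<T(s)+K$ and no number in $(V(s,q),D]$ has the fractional part of $T(s)$.

The invariant gives $v(s,q)<K$, so $\mathrm{val}(s,q)=v(s,q)<D-T(s)$. Min follows a strategy of the cost game ensuring payoff at most $D-T(s)$. She replaces it only when the deadline changes.

After a move to $(t,q')$ we have $V(t,q')\le D$ by $(*)$. The inequality is strict by the choice of the $c_i$. So either the move is a jump, or the level is unchanged and $e_t(a(t,q'))<\mathrm{cut}_s(z)$.

In the latter case play continues, and $z'$ is the number of the gap of $t$ containing $\mathrm{cut}_s(z)$. The new deadline lies on the same side of $T(t)+K$ as the old one, so the invariant persists. Moreover, $\mathrm{cut}_t(z')$ either equals $\mathrm{cut}_s(z)$ or comes earlier in the sequence. Hence the deadline changes only finitely often. A play without a jump thus has a tail that follows one strategy with finite payoff, and Min wins it.

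*Lower game.* Now let $D=\mathrm{lv}(s,q)+\mathrm{cut}_s(z-1)$, so that $D<V(s,q)\le T(s)+\mathrm{val}(s,q)$. Max follows a strategy ensuring payoff greater than $D-T(s)$, and replaces it only when $D$ changes.

After a move, $T(t)+\mathrm{val}(t,q')\ge D$ by $(*)$, and also $T(t)+K\ge V(s,q)>D$. Hence $V(t,q')\ge D$, again strictly. As before, either the move is a jump, or play continues with the same cut or an earlier one.

A position is expired exactly when $T(s)>D$. A play with no jump and no expired position therefore has a tail that follows one strategy and along which $T$ stays below $D$. The payoff of this tail exceeds its total cost, so Max wins it. ∎

### 4.3. From Quasimodels to Models

The *expansion* of a skeleton replaces every child, recursively, by copies numbered $1,2,\dots$. Being bisimilar to the original, the expansion of a faithful quasimodel is a faithful quasimodel.

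**Lemma 4.4** (Value lemma). *In the expansion of a quasimodel, every strictly increasing map $[m]\to(0,1)$ at the root extends to a placement for which $v=\min(K,\mathrm{val})$ under the weights $w_t$. If the map is rational, the placement can be chosen rational.*

*Proof.* Put $\delta=1$ at the root. Let $t$ be the $j$-th copy of a child of $s$. Choose a rational $\delta_t$ with $0<\delta_t\le\delta_s/(2j)$ that is less than half the least distance between the points $0,e_s(1),\dots,e_s(m),1$. Put

$$e_t(i)=e_s(\alpha_t(i))+\delta_t\,d_t(i)/m.$$

This is a placement, and $|e_t(i)-e_s(\alpha_t(i))|\le\delta_t$.

Fix $(s_0,q_0)$ and $\varepsilon>0$. Call a node $t$ *coarse* if $\delta_t\ge\varepsilon$. A path has only finitely many coarse nodes, and the numbers $\delta_t$ of its other nodes sum to less than $2\varepsilon$. To a position $(s,q,z)$ of either game we attach the number $B=\mathrm{lv}(s,q)+e_s(z)$.

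*Upper bound.* Suppose $v(s_0,q_0)+2\varepsilon<K$. Min plays the cost game by following a winning strategy in the upper game from $(s_0,q_0,a(s_0,q_0))$. When she has to take a transition, she selects a copy of its target that is not coarse. She may do so because copies carry isomorphic skeletons.

After each jump, and after each transition of Max into a coarse node, she *restarts*: she sets $z=a(t,q')$ at the new position $(t,q')$ and takes a fresh strategy from (Q3). A restart makes $B$ equal to $V(t,q')$. This does not increase $B$, after a jump because the level has dropped, and otherwise by (Q2).

Any other transition increases $B$ by at most $\delta_t$, since

$$e_t(z')\le e_s(\alpha_t(z'))+\delta_t\le e_s(z)+\delta_t.$$

The remaining moves leave $B$ unchanged. Inductively, every position of the play satisfies

$$T(s)+v(s,q)\le B\le V(s_0,q_0)+2\varepsilon<T(s_0)+K.$$

In particular $v(s,q)<K$, which justifies the uses of (Q2) and (Q3).

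The level never rises and it drops at each jump, so there are finitely many restarts. Min therefore wins the play, at cost at most $v(s_0,q_0)+2\varepsilon$. Letting $\varepsilon\to0$ gives $\mathrm{val}\le v$ wherever $v<K$.

*Lower bound.* Max uses the lower game in the same way, restarting after jumps and after transitions of Min into coarse nodes. The mirrored estimates give $B\ge V(s_0,q_0)-2\varepsilon$ throughout. There are three cases.

- At an expired position $T(s)\ge B$, so the cost is already at least $v(s_0,q_0)-2\varepsilon$. Max then plays arbitrarily.
- If there are infinitely many jumps, the level tends to infinity. Since $n\le K$, so does the cost.
- Otherwise there are finitely many restarts, and Max wins the play.

Hence $\mathrm{val}\ge v$ everywhere. ∎

**Theorem 4.5.** *The formula $\rho$ is satisfiable iff it has a faithful quasimodel. In that case it has a countable model with rational weights.*

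*Proof.* One direction is Lemma 4.3. For the other, apply Lemma 4.4 and put $\ell(s)=\lambda(s)\cap\mathcal{AP}$. We show by induction on closed subformulae that $\lambda$ records their truth.

For a bound, the induction hypothesis makes $\mathrm{val}$ the true value of its arguments. The claim then follows from (Q4), using faithfulness for $L_\infty$, and Lemma 4.4 and the choice of $K$ for the other bounds. For all other formulae it follows from (Q4) and the induction hypothesis. ∎

## 5. Satisfiability

A tree automaton can recognize quasimodels, but faithfulness speaks of unbounded sums. We first replace it by conditions that an automaton can check.

### 5.1. Certificates

Call a non-root node $t$ a *tick* if $k_t>0$, and *long* if $k_t>K$. A *marking* of a quasimodel declares some nodes to be *milestones*. It also gives each non-root node a monotone map $\gamma_t$ of $\{0,\dots,m\}$ to itself with $\gamma_t(0)=0$.

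Let $R(s)$ consist of $s$ and those descendants $t$ for which the maps on the path below $s$, up to and including $\gamma_t$, successively send $m$ to a non-zero number. Monotonicity gives:

> $(**)$ If $s'$ is an ancestor of $s$, then every descendant of $s$ in $R(s')$ is in $R(s)$.

We say that a position $(s,q)$ *is in* $\mathrm{Fin}$ if $q\in\mathrm{Fin}(s)$.

**Definition 5.1.** A marked quasimodel is a *certificate* if its cost game has the following properties.

- **(C1)** From every $(s,q)$ in $\mathrm{Fin}$, Min has a strategy whose plays stay in $R(s)$ and are won by her.
- **(C2)** No infinite path within a single set $R(s)$ has infinitely many ticks.
- **(C3)** No transition move of Min leads from outside $\mathrm{Fin}$ into $\mathrm{Fin}$.
- **(C4)** From every $(s,q)$ outside $\mathrm{Fin}$, Max has a strategy whose plays avoid $\mathrm{Fin}$ while they remain at $s$. Moreover, each of these plays is won by him, or visits a long node outside $R(s)$, or visits two milestones outside $R(s)$.

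It is *$H$-spaced* if more than $H$ ticks lie strictly between any two milestones on a path.

**Lemma 5.2.** *For every $H$, every faithful quasimodel can be marked to become an $H$-spaced certificate.*

*Proof.* Declare every $(H+2)$-th tick on each path from the root a milestone. We use the weights $k_t$. Finite payoffs are then integers, so by Lemma 3.5 finite values are integers and Min can attain them.

Put $h(s,q)=N(s)+\mathrm{val}(s,q)$. List the finite values of $h$ at $s$, which include $N(s)$, as $h_1(s)\le\dots\le h_m(s)$, repeating entries as needed. For a child $t$ of $s$ and $i\ge1$, let $\gamma_t(i)$ be the largest $j$ with $h_j(t)\le h_i(s)$, or $0$ if there is none.

Then $t\in R(s)$ iff one can choose a finite value of $h$ at each node from $s$ to $t$ so that the sequence is non-increasing. In particular $N(t)\le h_m(s)$ on $R(s)$, which gives (C2). Condition (C3) follows from faithfulness.

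For (C1), Min follows an optimal strategy and takes a fresh one whenever $h$ drops. By $(*)$, $h$ never increases, so the play stays in $R(s)$. She switches finitely often, so she wins.

For (C4), Max ensures payoff greater than $b=h_m(s)-N(s)+(2H+4)K$. By $(*)$, every position visited at $s$ has value at least $b$, and is therefore outside $\mathrm{Fin}$. If he does not win the play, its nodes outside $R(s)$ contribute more than $(2H+4)K$ to the cost. So one of them is long, or they include $2H+4$ successive ticks, two of which are milestones. ∎

### 5.2. The Release Game

Conditions (Q1)–(Q4) and (C1)–(C4) do not change when a number $k_t>K$ is replaced by another such number. Indeed, either choice makes $w_t$ exceed $K$ and makes every move into $t$ raise the level. We can therefore encode a marked node by a letter with polynomially many bits. The letter holds the data of the node, with $k_t$ truncated at $K+1$, and a copy of the parent's $n$, $a$ and $\mathrm{Fin}$.

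An alternating parity automaton with polynomially many states recognizes the encodings of certificates. It checks that the root contains $\rho$, and launches the following tests at every node.

- The copy of the parent's data is checked bit by bit.
- Conditions (Q1), (Q2), (C3), and (Q4) for bounds, concern a single letter. The rest of (Q4) consists of ordinary μ-calculus formulae.
- For (Q3), the automaton plays the two games, storing $z$ and the term or pending move. The change of level is read from the letter.
- For (C1), (C2) and (C4), it stores the current image of $m$ and, where needed, the term, whether the starting node has been left, and a count of milestones up to two.

Let $\Xi$ and $\Delta$ be the states and transitions of the nondeterministic automaton given by Fact 2.3.

The *release game* is played by Builder (she) and Pathfinder (he). A position is a state $\xi\in\Xi$ together with a flag, which is open or closed. Play starts from the initial state with the flag open. A round has two steps.

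1. Builder chooses $(\xi,\sigma,\Gamma)\in\Delta$. The letter $\sigma$ may be a milestone only if the flag is open, and it then closes the flag.
2. Pathfinder chooses the next state from $\Gamma$, and may open the flag.

A player who cannot move loses. An infinite play is *stalled* if it has infinitely many ticks but only finitely many rounds that start with the flag open. Builder wins an infinite play iff it is stalled or satisfies the parity condition. This is a Rabin game of exponential size with polynomially many pairs.

**Lemma 5.3.** *If there is a faithful quasimodel, then Builder wins the release game.*

*Proof.* Otherwise Pathfinder has a finite-memory winning strategy. Let $H$ be the number of pairs of a memory state and a position. Under this strategy, a run of consecutive rounds that all start closed has at most $H$ ticks. If it had more, two of its ticks would start from the same pair, and Builder could repeat the rounds between them to produce a stalled play.

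By Lemma 5.2 and Fact 2.3, some tree bisimilar to the encoding of an $H$-spaced certificate has an accepting run. Builder follows this run. By the spacing, the flag is open whenever she needs a milestone. So she wins, a contradiction. ∎

**Lemma 5.4.** *If Builder wins the release game, then there is a faithful quasimodel.*

*Proof.* Fix a positional winning strategy. Number the finite sequences over $\Xi\times\mathbb N$ injectively by natural numbers $\#s$, so that each comes after its proper prefixes. We build a tree of such sequences. Each node has a state and a *timer*, and its flag is open iff its timer is $0$. The root has the initial state and timer $0$.

At a node $t$, the strategy supplies a letter and a set $\Gamma$. Put

$$o(t)=\min\{\#s\mid t\in R(s)\},$$

which depends only on the path to $t$. The children of $t$ are the sequences $t\cdot(\xi,j)$ with $\xi\in\Gamma$ and $j\in\mathbb N$, and such a child has state $\xi$. If $t$ is a milestone, their timer is $o(t)$. Otherwise they inherit the timer of $t$, decreased by one if it is positive and $t$ is a tick. Finally, if $t$ is long, put $k_t=K+1+o(t)$.

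Every branch is a play following Builder's strategy, and none is stalled. So the run is accepting and the tree is a certificate. We show that it is faithful.

*Positions in $\mathrm{Fin}$ have finite value.* Fix $s$. We have $o(t)\le\#s$ for the ancestors of $s$ and for the nodes of $R(s)$. Hence timers and weights are bounded on $R(s)$. By (C1), it suffices to bound the number of ticks on a path in $R(s)$.

To each node of $R(s)$ attach its state, its timer and the image of $m$ along the path from $s$. There are finitely many such triples. Suppose that two ticks on one path in $R(s)$ have the same triple. Then some round from the first tick up to, but excluding, the second starts open, since otherwise the timer would have decreased.

Repeating these rounds forever gives a play that follows Builder's positional strategy and is not stalled. It stays in $R(s)$ and has infinitely many ticks. Complete it to a tree by following the strategy with the flag opened at once on all side branches. This tree has an accepting run but violates (C2), a contradiction.

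*Positions outside $\mathrm{Fin}$ have infinite value.* Let $(s,q)$ be such a position and let $b\ge\#s$. The set $F$ of nodes numbered at most $b$ is finite and closed under ancestors.

At a position $(u,q')$ outside $\mathrm{Fin}$ with $u\in F$, Max deletes the children of $u$ that lie in $F$, with their subtrees. Every state of $\Gamma$ still labels a child, so the run remains accepting. He follows the strategy that (C4) gives in the pruned tree. If Min moves to a deleted child, the new position is outside $\mathrm{Fin}$ by (C3) and (C4), and he starts afresh.

This happens finitely often. Let $u$ be the last node at which he starts. The later nodes of the play lie outside $F$. By $(**)$, each later node $t\notin R(u)$ has $o(t)>b$. A long node of this kind costs more than $b$, and two milestones of this kind are separated by more than $b$ ticks. So (C4) makes the payoff greater than $b$. As $b$ was arbitrary, the value is infinite. ∎

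### 5.3. Decidability and Tightest Bounds

We can now prove our main result.

**Theorem 5.5.** *Satisfiability of closed $\mathcal L_\mu$ formulae over WTSs with non-negative real weights is EXPTIME-complete. The same holds when all weights and constants are restricted to $\mathbb N$.*

*Proof.* Scaling the constants increases the size polynomially. By Theorem 4.5 and Lemmas 5.3 and 5.4, $\rho$ is satisfiable iff Builder wins the release game. By Facts 2.3 and 2.4, this can be decided in exponential time.

For weights in $\mathbb N$, no scaling is needed, and we add to (Q1) that every $w_t$ is an integer. This condition concerns a single letter and is independent of the placement, so the proofs are unchanged.

In both cases the logic contains the modal μ-calculus, which is EXPTIME-hard [FL79]. ∎

**Corollary 5.6.** *Given a satisfiable closed formula $\varphi$ and a closed term $f$ of $\mathcal L_\mu$, one can compute the infimum and supremum of $f(s)$ over all WTSs and all states $s\models\varphi$. Each is $\infty$ or a multiple of $1/gr$, where $gr$ is the least common denominator of the constants in $\varphi$ and $f$.*

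*Proof.* Scale so that $gr=1$. If some value lies in $(i,i+1)$, then $\varphi\wedge\neg M_if\wedge\neg L_{i+1}f$ has a faithful quasimodel. Varying the placement of its root in Lemma 4.4 realizes every value in $(i,i+1)$. So both extrema lie in $\mathbb N\cup\{\infty\}$.

The infimum is finite iff $\varphi\wedge\neg L_\infty f$ is satisfiable. It is then the least $i$ for which $\varphi\wedge\neg L_{i+1}f$ is satisfiable.

Models can be joined under a new root by transitions of weight $0$. Hence the supremum is infinite iff $M_0\mathsf{sup}_\top\mathbf 0\wedge L_\infty\mathsf{sup}_\varphi f$ is satisfiable. Otherwise it is the least $i$ for which $\varphi\wedge\neg M_if$ is unsatisfiable. ∎

The other semantics suggested in [HLMP18] reduces to the accumulating one.

**Corollary 5.7.** *Satisfiability remains EXPTIME-complete if every occurrence of $\mathsf{inf}$ and $\mathsf{sup}$ uses $\max(w,f(t))$ or $\min(w,f(t))$ in place of $w+f(t)$.*

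*Proof.* Take a fresh proposition $\mathtt{exit}$ and put $u=\mathsf{inf}_{\mathtt{exit}}\mathbf 0$. Recursively replace $\mathsf{inf}_\varphi f$ by the accumulating term $\mathsf{inf}_{\neg\mathtt{exit}\wedge\varphi}\max(u,f)$, and likewise for $\mathsf{sup}$ and for $\min$. Replace $\Diamond_I\varphi$ by $\Diamond(\neg\mathtt{exit}\wedge\chi\wedge\varphi)$, where $\chi\in\{\top,\neg L_ru,\neg M_ru\}$ expresses $u\in I$. Add the conjunct

$$\neg\mathtt{exit}\wedge\nu X.\bigl(\neg L_\infty u\wedge M_0\mathsf{sup}_{\neg\mathtt{exit}}\mathbf 0\wedge\Box(\mathtt{exit}\vee X)\bigr).$$

Given a tree model of the original formula, attach to each node an exit leaf whose weight is the node's incoming weight, or $0$ at the root. Setting the old weights to $0$ gives a model of the translation. Conversely, keep the states reachable without meeting an exit, and give each transition into $t$ the weight $u(t)$. Hardness is as before. ∎

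**Corollary 5.8.** *Satisfiability for propositional dynamic logic with program costs [MP26] is EXPTIME-complete, with costs in binary.*

*Proof.* In that logic, weights lie in $\mathbb N$, and $\langle\pi\rangle^r\varphi$ says that some execution of $\pi$ reaches $\varphi$ at cost at most $r$. After unravelling, we may record each atomic program $a$ by a proposition $p_a$ at its target. Define

$$
\begin{aligned}
\mathrm{tr}(a,f)&=\mathsf{inf}_{p_a}f,&
\mathrm{tr}(\pi;\pi',f)&=\mathrm{tr}(\pi,\mathrm{tr}(\pi',f)),\\
\mathrm{tr}(\psi?,f)&=\max(\psi?,f),&
\mathrm{tr}(\pi\cup\pi',f)&=\min(\mathrm{tr}(\pi,f),\mathrm{tr}(\pi',f)),
\end{aligned}
$$

and $\mathrm{tr}(\pi^*,f)=\nu x.\min(f,\mathrm{tr}(\pi,x))$ with $x$ fresh. By induction, $\mathrm{tr}(\pi,f)$ is the least sum of the cost of an execution of $\pi$ and the value of $f$ at its end. So $\langle\pi\rangle^r\varphi$ translates to $M_r\mathrm{tr}(\pi,\varphi?)$, with linearly many distinct subterms, and Theorem 5.5 applies. Hardness follows from [FL79] by taking all bounds to be $0$. ∎

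### 5.4. Undecidable Extensions

Both reductions start from the halting problem for two-counter machines with initially empty counters [Min67].

Let $\mathcal L_\mu^{\mathrm{rec}}$ extend $\mathcal L_\mu$ by allowing set variables to occur free in tests inside the arguments of $L_r$ and $M_r$. To keep fixed points monotone, each of $\neg$, $?$ and $M_r$ counts as a negation.

**Theorem 5.9.** *Satisfiability of $\mathcal L_\mu^{\mathrm{rec}}$ over WTSs with non-negative weights is undecidable.*

*Proof.* We first describe the formula on a single infinite path. The path is divided into finite blocks, whose ends are labelled $\mathtt{first}$ and $\mathtt{last}$. For $O\in\{\mathsf{inf},\mathsf{sup}\}$, put

$$
\begin{aligned}
\mathrm{find}^O(\varphi)&=\nu y.\min\bigl(\varphi?,\ \max((\neg\mathtt{last})?,O_\top y)\bigr),\\
\mathrm{dist}^O(\varphi)&=\nu x.\min\bigl(\max((\neg\mathtt{last})?,O_\top x),\ \max(\mathtt{last}?,O_\top\mathrm{find}^O(\varphi))\bigr).
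\end{aligned}
$$

On a path, $\mathrm{dist}^O(\varphi)$ is the weight up to the first $\varphi$-position of the next block, or $\infty$ if there is none. Let $E_r\varphi$ abbreviate $L_r\mathrm{dist}^{\mathsf{inf}}(\varphi)\wedge M_r\mathrm{dist}^{\mathsf{sup}}(\varphi)$.

At every state we require $\Diamond\top$, $\neg M_0\mathsf{inf}_\top\mathbf 0$, $\mathtt{first}\to E_2\mathtt{first}$ and $\mathtt{last}\to E_1\mathtt{first}$. The *offset* of a position is its distance from the start of its block. Offsets thus increase strictly from $0$ to $1$ in each block, and equal offsets in successive blocks are at distance $2$. We also require everywhere

$$
\begin{aligned}
\psi_1&=\mu X.\nu Y.\bigl(\neg M_2\mathrm{dist}^{\mathsf{inf}}(\neg Y)\wedge L_2\mathrm{dist}^{\mathsf{inf}}(\neg X)\bigr),\\
\psi_2&=\mu X.\nu Y.\bigl(\mathtt{last}\vee(M_2\mathrm{dist}^{\mathsf{sup}}(Y)\wedge\Box X)\bigr).
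\end{aligned}
$$

*All sufficiently late blocks have the same offsets.* Let the $j$-rank of a position be the index of the first approximant of $\psi_j$ containing it. The formulae give two properties.

1. Passing to any position of the next block with no larger offset does not increase the $1$-rank. If the offset is smaller, the $1$-rank decreases.
2. The $2$-rank decreases strictly along each block. For every non-last position, the next block has a position with no larger offset and no larger $2$-rank.

Number the positions of each block from $0$. Suppose that positions $0,\dots,i$ have the same offsets in all late blocks, as is true for $i=0$, and that these offsets are below $1$. By property 2, the $2$-rank of position $i$ does not increase from one late block to the next. So it is eventually a constant $\beta_i$.

From then on, the positions of $2$-rank below $\beta_i$ are exactly those after $i$. By property 2, and because no offset exceeds $1$, the offset of position $i+1$ no longer increases. By property 1 it is eventually constant. This induction must reach offset $1$, since otherwise $\beta_0>\beta_1>\cdots$ would descend forever. The claim follows.

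*Simulating the machine.* Each block carries a control state. For each counter $j$, it has exactly one position labelled $\mathtt{old}_j$ and one labelled $\mathtt{new}_j$. The number of the position $\mathtt{old}_j$ is the counter value. The label $\mathtt{new}_j$ is at the same, the previous or the next position, as the instruction demands, and the instruction determines the next control state.

In a halting block, both labels $\mathtt{new}_j$ are at position $0$ and the next control state is initial. Halting blocks must occur infinitely often. These conditions, and the block structure, are $\omega$-regular, so a μ-calculus formula can impose them on all paths. Finally, we require $\mathtt{new}_j\to E_2\mathtt{old}_j$ everywhere.

If the machine halts, encode its computation by a cycle of sufficiently long blocks with identical offsets. Induction on the number of steps from the start of a block, and to its end, verifies $\psi_1$ and $\psi_2$ respectively. So the cycle is a model.

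Conversely, on a path satisfying the formula, the late blocks pass on counter values exactly. Between two late halting blocks there is then a halting computation.

It remains to consider branching models. Unravel such a model and restrict it to one infinite branch. This can only increase terms built with $\mathsf{inf}$ and decrease terms built with $\mathsf{sup}$. Our formula bounds the former only from below and the latter only from above. By induction on formulae and approximants, each requirement remains true on the branch. So the formula is satisfiable iff the machine halts. ∎

Negative weights allow a more direct simulation, of a kind familiar from logics with accumulated values [BCHK14].

**Theorem 5.10.** *If weights range over $\mathbb R$ and terms take values in $[-\infty,\infty]$, then satisfiability of $\mathcal L_\mu$ is undecidable.*

*Proof.* Applying $L_r$ to $\mathsf{inf}_\top\mathsf{inf}_\top\mathsf{inf}_\top\mathbf 0$, and $M_r$ to the corresponding term with $\mathsf{sup}$, states that the next three weights sum to $r$ on every path. Single weights can be constrained in the same way.

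Require every path to be an infinite sequence of blocks of three transitions. The blocks are labelled by consecutive steps of the machine, starting in the initial control state and eventually idling in the halting state. Let $y_1,y_2,y_3$ be the weights of a block and $y_1',y_2'$ the first two weights of the next. For a step with counter updates $u_1,u_2\in\{-1,0,1\}$, at most one of them non-zero, require

$$y_1+y_2+y_3=1,\qquad y_2+y_3+y_1'=1+u_1,\qquad y_3+y_1'+y_2'=1+u_1+u_2.$$

These equations give $y_j'=y_j+u_j$ for $j=1,2$. Require also $y_1=y_2=0$ in the first block, and $y_j=0$ or $y_j\ge1$ according to the outcome of each zero test. Every path of a model then describes a halting computation. Conversely, a halting computation gives a model with $y_3=1-y_1-y_2$. ∎

## 6. Concluding Remarks

We have extended the logic of bounds from single transitions to values of parity games with accumulated costs, keeping its invariance under generalized weighted bisimulation. For non-negative weights and bounds on closed terms, satisfiability is EXPTIME-complete and the tightest entailed bounds are computable. Allowing negative weights, or recursion through bounds, leads to undecidability.

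Our models are infinite in general, and the procedure does not tell whether a formula of $\mathcal L_\mu$ has a finite model. We have also not given an axiomatization of $\mathcal L_\mu$. A further direction is to treat several resources at once. There the release game would have to stretch one resource while keeping another bounded.
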